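# Learning the concentration parameter and the number of clusters with Gaussian Dirichlet process mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A prior on the concentration parameter $\alpha$ of a Dirichlet process mixture is meant to let the data decide how many clusters there are. We determine how much the data can decide, for Gaussian location kernels in $\mathbb R^d$ and observations generated by a Dirichlet process mixture, hence by infinitely many overlapping components. The information about $\log\alpha$ in $n$ observations is asymptotically $(\alpha/2)\log n$ if $d\ge2$, and $\log n/(2\log\log n)$ if $d=1$. We prove local asymptotic normality, a Bernstein–von Mises theorem and efficiency of the empirical Bayes estimator. Fully Bayesian credible intervals for the number of clusters attain their nominal coverage, whereas 95% empirical Bayes intervals have limiting coverage 83% if $d\ge2$ and zero if $d=1$. When the base measure is misspecified, consistency survives if $d\ge2$. If $d=1$, the posterior converges to a value determined by an equilibrium problem for the logarithmic potential, and this value can be an arbitrarily small fraction of the truth.

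**Key words:** Bernstein–von Mises theorem; Clustering; Dirichlet process mixture; Empirical Bayes; Gauss quadrature; Logarithmic potential.

## 1 Introduction

The Dirichlet process $\mathrm{DP}(\alpha,Q_0)$ of Ferguson (1973) is a random discrete distribution. Its atoms are drawn from the base measure $Q_0$, and its weights decay at a speed set by the concentration parameter $\alpha$. Mixing a Gaussian kernel over it (Lo, 1984) gives the standard nonparametric model for clustering. A sample of size $n$ occupies about $\alpha\log n$ clusters (Korwar and Hollander, 1973), so inference on their number depends heavily on $\alpha$. Since Escobar and West (1995), the usual response has been to give $\alpha$ a prior and learn it from the data.

Existing theory for this practice concerns data from finite mixtures. With $\alpha$ fixed, the number of components is not recovered (Miller and Harrison, 2014). Ascolani et al. (2023) discovered that a prior on $\alpha$ can repair this. For separated components with bounded support, the posterior of $\alpha$ collapses to zero and the number of clusters is consistent. This leaves open the situation that the model itself describes, where new clusters keep appearing and overlap with the old ones. How much do the data then reveal about $\alpha$ and about the number of clusters? Yang et al. (2019) asked about the posterior number of clusters under a Dirichlet process truth, and Ascolani (2026) lists both hyperpriors and infinite mixtures as open directions.

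We answer the question with exact constants. When $d\ge2$, the data carry half of the information about $\alpha$ that the unobserved partition would carry. When $d=1$ they carry a vanishing fraction of it, and the leading term of the information about $\log\alpha$ depends on neither $\alpha$ nor $Q_0$. In every dimension the posterior is asymptotically normal and efficient. We also settle, in this setting, the comparison with empirical Bayes raised by Ascolani et al. (2023): point estimates agree, but only the fully Bayesian intervals for the number of clusters are calibrated.

Dimension matters even more if the base measure is misspecified. For $d\ge2$ the true concentration parameter is still recovered. For $d=1$, a diffuse $\mathrm N(0,\tau^2)$ base measure drives the posterior to approximately $1/(2\log\tau)$, whatever the true value. Section 5 discusses earlier work and the origins of the tools we use.

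## 2 Dirichlet process mixtures and the data-generating mechanism

We consider the model

$$
X_i\mid\theta_i\overset{\rm ind}{\sim}\mathrm N_d(\theta_i,I),\qquad \theta_i\mid P\overset{\rm iid}{\sim}P,\qquad P\mid\alpha\sim\mathrm{DP}(\alpha,Q_0),\qquad\alpha\sim\pi. \tag{1}
$$

Any known covariance matrix reduces to $I$ by a linear map. Let $K_n$ be the number of distinct values among $\theta_1,\dots,\theta_n$, and let $\mathrm{pr}_\alpha$ denote the law of (1) given $\alpha$. Summing over partitions (Antoniak, 1974), the density of $X_{1:n}$ under $\mathrm{pr}_\alpha$ is

$$
m_\alpha(x_{1:n})=\sum_{s=1}^n\frac{\alpha^s}{\alpha^{(n)}}\,c_s(x_{1:n}),\qquad \alpha^{(n)}=\alpha(\alpha+1)\cdots(\alpha+n-1). \tag{2}
$$

Here $c_s>0$ does not depend on $\alpha$, and the $s$th term corresponds to $K_n=s$. In particular,

$$
\pi(\alpha\mid K_n=s,X_{1:n})\propto\pi(\alpha)\,\alpha^s/\alpha^{(n)}. \tag{3}
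$$

The observations are generated by

$$
X_i\mid\theta_i^*\overset{\rm ind}{\sim}\mathrm N_d(\theta^*_i,I),\qquad\theta_i^*\mid P_*\overset{\rm iid}{\sim}P_*,\qquad P_*\sim\mathrm{DP}(\alpha_*,Q_*), \tag{4}
$$

where $\alpha_*>0$ is fixed and arbitrary. We write $\mathrm{pr}_*$ for the joint law in (4), which includes the draw of $P_*$, and $m_*$ for the resulting density of $X_{1:n}$. The true number of clusters $K_n^*$ is the number of distinct values among $\theta^*_1,\dots,\theta^*_n$. It satisfies $K_n^*/\log n\to\alpha_*$ almost surely, so consistency now means that the posterior of $K_n/K_n^*$ concentrates at one. Unless otherwise stated, limits are taken under $\mathrm{pr}_*$ as $n\to\infty$.

## 3 Main results

The following assumptions are in force throughout.

- **A1.** The prior $\pi$ is proper, with a continuous and positive density on $(0,\infty)$.
- **B1.** $Q_0$ and $Q_*$ have bounded densities $q_0$ and $q_*$, and finite moments of every order. If $d=1$, then $q_*$ has bounded variation.
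- **B2.** $\int\{\log(q_*/q_0)\}^2\,\mathrm dQ_*<\infty$.

Assumption A1 covers every gamma prior and places no restriction on tails. Assumptions B1 and B2 hold, for instance, when $Q_0$ is Gaussian and $Q_*$ is Gaussian or uniform on a cube.

### 3.1 The concentration parameter

Define

$$
r_n=\frac{\log n}{2\log\log n}\quad(d=1),\qquad\qquad r_n=\frac{\alpha_*}{2}\log n\quad(d\ge2).
$$

**Theorem 1.** *Let $Q_0=Q_*$, and write $h=r_n^{1/2}(\alpha/\alpha_*-1)$. There are random variables $\Delta_n$, converging in distribution to $\mathrm N(0,1)$, with the following properties.*

*(i) In probability,*

$$
\sup_{\alpha>0}\left|\frac{m_\alpha(X_{1:n})}{m_{\alpha_*}(X_{1:n})}-\exp\left(h\Delta_n-\frac{h^2}2\right)\right|\to0 .
$$

*(ii) With probability tending to one, $\alpha\mapsto m_\alpha(X_{1:n})$ attains its maximum in $(0,\infty)$. Any maximizer $\hat\alpha_n$ satisfies $r_n^{1/2}(\hat\alpha_n/\alpha_*-1)=\Delta_n+o_p(1)$.*

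*(iii) The total variation distance between $\pi(\cdot\mid X_{1:n})$ and $\mathrm N(\hat\alpha_n,\alpha_*^2/r_n)$ tends to zero in probability.*

Part (i) gives local asymptotic normality with information $r_n$ for $\log\alpha$. By the local asymptotic minimax theorem (Ibragimov and Has'minskii, 1981, Ch. II), no estimator improves on the variance $\alpha_*^2/r_n$. For comparison, the information in the partition itself is asymptotic to $\alpha_*\log n$.

### 3.2 The number of clusters

The empirical Bayes approach (Liu, 1996; McAuliffe et al., 2006) fixes $\alpha$ at $\hat\alpha_n$. To compare it with the fully Bayesian one, put

$$
(\sigma_n^2,\tilde\sigma_n^2)=\begin{cases}(2\alpha_*^2\log n\,\log\log n,\ \ \alpha_*\log n)&(d=1),\\ (\alpha_*\log n,\ \ \tfrac12\alpha_*\log n)&(d\ge2),\end{cases}
$$

and let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Let $Q_0=Q_*$. Then, in probability and uniformly in $x\in\mathbb R$,*

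$$
\mathrm{pr}(K_n\le\hat\alpha_n\log n+\sigma_nx\mid X_{1:n})\to\Phi(x), \tag{5}
$$

$$
\mathrm{pr}_{\hat\alpha_n}(K_n\le\hat\alpha_n\log n+\tilde\sigma_nx\mid X_{1:n})\to\Phi(x). \tag{6}
$$

*Moreover, $(K_n^*-\hat\alpha_n\log n)/\sigma_n$ converges in distribution to $\mathrm N(0,1)$.*

Both procedures are therefore consistent. An equal-tailed fully Bayesian interval of level $2\Phi(x)-1$ contains $K_n^*$ with probability tending to that level. For the empirical Bayes interval, the limit is $2\Phi(x/\sqrt2)-1$ if $d\ge2$, and zero if $d=1$.

### 3.3 Misspecified base measures

The one-dimensional case is governed by the following function.

**Lemma 1.** *Let $d=1$. There is a unique pair consisting of a function $H:\mathbb R\to[0,\infty)$, square integrable under $Q_*$, and a constant $\lambda$, such that $\mu(\mathrm dz)=\alpha_*H(z)Q_*(\mathrm dz)$ is a probability measure and*

$$
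H(x)=\{2U(x)+\lambda\}_+,\qquad U(x)=\int\log|x-z|\,\mu(\mathrm dz)\qquad(x\in\mathbb R). \tag{7}
$$

*The function $H$ is Hölder continuous of order $1/2$, and $H(x)-2\log(1+|x|)$ is bounded.*

For $d\ge2$ we set $H\equiv1$.

**Theorem 3.** *Define*

$$
\alpha_\dagger=\alpha_*\,\frac{\int H\,\mathrm dQ_*}{\int H\,\mathrm dQ_0}.
$$

*For every $\zeta>0$, in probability,*

$$
\pi(|\alpha-\alpha_\dagger|>\zeta\mid X_{1:n})\to0,\qquad\mathrm{pr}(|K_n/\log n-\alpha_\dagger|>\zeta\mid X_{1:n})\to0 .
$$

If $d\ge2$, then $\alpha_\dagger=\alpha_*$, and the number of clusters is consistent for every base measure allowed by B1 and B2. If $d=1$, it is consistent exactly when $\int H\,\mathrm dQ_0=\int H\,\mathrm dQ_*$. For $Q_0=\mathrm N(0,\tau^2)$, Lemma 1 gives $1/\alpha_\dagger=2\log\tau+O(1)$ as $\tau\to\infty$.

## 4 Methodology and proof technique

### 4.1 The atoms that the data cannot see

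Write $L=\log n$ and $r=r_n$. Put $\ell=L/(2\log L)$ if $d=1$, and $\ell=L/2$ if $d\ge2$. Let $w$ be the inverse of $v\mapsto\int_v^\infty u^{-1}e^{-u}\mathrm du$, so that $w(y)$ is of order $e^{-y}$ for large $y$. To a configuration $N=\{(y_i,z_i)\}$ of points in $(0,\infty)\times\mathbb R^d$ we associate

$$
P_N=\sum_iw_i\delta_{z_i}\Big/\sum_iw_i,\qquad w_i=w(y_i).
$$

If $N$ is a Poisson process with intensity $\alpha\,\mathrm dy\,Q(\mathrm dz)$, then $P_N\sim\mathrm{DP}(\alpha,Q)$ (Ferguson, 1973, §4). We realize $P_*$ in this way.

The proofs show that observing $X_{1:n}$ amounts, for inference on $\alpha$, to observing $N$ on

$$
B=\{(y,z):y\le\ell H(z)\}.
$$

Under $\mathrm{pr}_*$ the count $N(B)$ is Poisson with mean $r$, and we shall take $\Delta_n=\{N(B)-r\}/r^{1/2}$.

For $d\ge2$, the region $B$ holds the atoms with weight above roughly $n^{-1/2}$. For $d=1$, only about $2\ell$ moments of $P_*$ can be estimated, and they resolve $\ell$ atoms. These need not be the heaviest ones, because an atom is easier to detect far from the other resolved atoms. Equation (7) expresses this balance.

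Fix $\epsilon\in(0,1/4)$ and define

$$
H^+=(1+\epsilon)H+\epsilon,\qquad H^-=\{(1-\epsilon)H-\epsilon\}_+\,1_{[-1/\epsilon,1/\epsilon)^d},\qquad B^+=\{(y,z):y\le\ell H^+(z)\}.
$$

We always take $\epsilon$ small enough that $\int H^-\mathrm dQ_*>0$. Let $m_{\nu,\nu'}$ be the density of $X_{1:n}$ when the mixing measure is $P_N$ and $N$ is Poisson with intensity $\mathrm dy\,\nu(\mathrm dz)$ on $B^+$ and $\mathrm dy\,\nu'(\mathrm dz)$ elsewhere.

**Proposition 1.** *Fix $\epsilon$ and $M$. There is $c>0$ such that, for all large $n$,*

$$
\int|m_{\nu,\nu'}-m_{\nu,\nu''}|\le L^{-c}
$$

*whenever $\nu=\alpha Q_*$ with $|\alpha-\alpha_*|\le L^{-2/5}$, and $\nu',\nu''$ are nonzero measures bounded by $M(Q_0+Q_*)$.*

For $d=1$, some atoms outside $B^+$ generate $n^{1-o(1)}$ observations each. They are invisible nonetheless, because their contribution to the estimable moments can be absorbed by a tiny displacement of the resolved atoms.

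### 4.2 The atoms that the data can see

Identify a finite signed measure $\sigma$ with its Fourier transform $\hat\sigma$, viewed as an element of $L^2\{\mathrm N_d(0,I/4)\}$. The resulting norm is

$$
\|\sigma\|^2=\iint e^{-|x-x'|^2/8}\,\sigma(\mathrm dx)\sigma(\mathrm dx'). \tag{8}
$$

Given the mixing measure $P$, the statistic $\Xi_n(\xi)=n^{-1}\sum_je^{|\xi|^2/2+\mathrm i\xi\cdot X_j}$ is an average of independent elements with mean $\hat P$ and norm $2^{d/4}$. With $a_n=L/n^{1/2}$, the bounded differences inequality gives, for large $n$ and uniformly in $P$,

$$
\mathrm{pr}(\|\Xi_n-P\|\ge a_n\mid P)\le e^{-cL^2}. \tag{9}
$$

Divide $[-1/\epsilon,1/\epsilon)^d$ into congruent cubic cells with side between $L^{-5}/2$ and $L^{-5}$. Retain the cells $D$ whose centre $x_D$ has $H^-(x_D)>0$, and put

$$
t_D=\ell H^-(x_D),\qquad n_D=\lceil e^{t_D}\rceil,\qquad N_D=N\{(0,t_D]\times D\},\qquad g_D(P)=1-\{1-P(D)\}^{n_D}.
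$$

**Proposition 2.** *There are sets $\Omega_n$ of configurations, with $\mathrm{pr}_*(N\in\Omega_n)\to1$, such that for all large $n$*

$$
\sum_D|g_D(P)-N_D|\le2L^{1/4}
$$

*for every $N\in\Omega_n$ and every probability measure $P$ with $\|P-P_N\|\le2a_n$.*

Since $P$ is arbitrary, the proposition yields tests against all values of $\alpha$ at once. Their errors are controlled by the next lemma.

**Lemma 2.** *Fix $M$. For large $n$, $\alpha\le M$ and $|u_D|\le M$,*

$$
E_\alpha\exp\Big\{\sum_Du_Dg_D(P)\Big\}\le C\exp\Big\{\alpha\sum_Dt_DQ_0(D)(e^{u_D}-1)\Big\},
$$

*where $C$ does not depend on $n$, $\alpha$ or $(u_D)$. If all $u_D\le0$, then $E_\alpha$ may be replaced by $E_{\alpha'}$ for any $\alpha'\ge\alpha$. Furthermore, $E_\alpha\exp\{-\sum_Dg_D(P)\}\le e^{-L^2}$ for all $\alpha\ge L^2$.*

## 5 Discussion

The closest earlier work is Ascolani et al. (2023), where the truth is finite and $\alpha$ tends to the boundary of its range. Our passage from $\alpha$ to $K_n$ through (3) follows their use of that conditional law. Ascolani (2026) obtains logarithmic growth of $K_n$ for finite truths and large fixed $\alpha$. When the partition is observed directly, Franssen and van der Vaart (2022) prove a Bernstein–von Mises theorem for the Pitman–Yor type parameter; see also Balocchi et al. (2022). The likelihood is explicit in that problem. Contraction rates for mixing measures are given by Nguyen (2013) and Bariletto et al. (2026), and local rates by the preprint arXiv:2612.13478. We know of no earlier rate or limit law for an interior value of $\alpha$ when the partition is latent.

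Several of our tools come from elsewhere. Moment comparison, Gauss quadrature and the scale $\log n/\log\log n$ appear in the analysis of Gaussian mixtures by Wu and Yang (2020); see also Ohn and Lin (2023). The idea that an equilibrium problem identifies the atoms found by Gauss quadrature comes from Rakhmanov (1996) and Kuijlaars (2000). Isolating atoms with polynomials and interpolating peak functions is standard in super-resolution (de Castro and Gamboa, 2012; Candès and Fernandez-Granda, 2014). The main new step is to treat the quadrature as a change of variables that nearly preserves the law of the Poisson process. This makes the upper and lower information bounds meet.

The results have limitations. The kernel covariance is known, and coverage is averaged over the draw of $P_*$. The limits are approached on logarithmic scales, so the formulas should not be read as accurate approximations for moderate $n$. Location-scale kernels and deterministic sequences of true weights are natural next cases.

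# Supplementary material

We prove Lemma 1, then the results of Section 4, then the three theorems. The constants $c,C>0$ may change between occurrences and may depend on fixed quantities such as $\epsilon$ and $M$. They never depend on $n$ or on the configuration. Inequalities are asserted for large $n$.

## S.1 Proof of Lemma 1

Consider

$$
J(f)=\frac12\int f^2\,\mathrm dQ_*-\alpha_*\iint\log|x-z|\,f(x)f(z)\,Q_*(\mathrm dx)Q_*(\mathrm dz)
$$

on the weakly closed set of $f\in L^2(Q_*)$ with $f\ge0$ and $\alpha_*\int f\,\mathrm dQ_*=1$. By B1 the logarithmic kernel belongs to $L^2(Q_*\otimes Q_*)$. It thus defines a compact operator, and the second term is weakly continuous on bounded sets. Splitting the kernel into a bounded part and a part of norm at most $1/(4\alpha_*)$ gives $J(f)\ge\frac14\int f^2\mathrm dQ_*-C$. Hence a minimizer $f$ exists.

Let $U$ be the potential of $\mu=\alpha_*fQ_*$, as in (7). The first-order condition gives a constant $\lambda$ such that, $Q_*$-almost everywhere, $f-2U\ge\lambda$ with equality where $f>0$. Thus $H=(2U+\lambda)_+$ is a version of $f$ and satisfies (7).

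Since $q_*$ is bounded, $\mu$ has a square integrable Lebesgue density. By scaling, $\int(\log|x-z|-\log|x'-z|)^2\mathrm dz=C|x-x'|$, and the Cauchy–Schwarz inequality gives Hölder continuity. The same inequality shows that $\int\log(1+|x-z|^{-1})\mu(\mathrm dz)$ is bounded. Together with $|\log(1+|x-z|)-\log(1+|x|)|\le\log(1+|z|)$, this shows that $U(x)-\log(1+|x|)$ is bounded.

If $(H_1,\lambda_1)$ and $(H_2,\lambda_2)$ are two solutions, then

$$
(H_1-H_2)^2\le(H_1-H_2)(2U_1+\lambda_1-2U_2-\lambda_2).
$$

Integrating, with $\sigma=\mu_1-\mu_2$,

$$
\alpha_*\int(H_1-H_2)^2\mathrm dQ_*\le2\iint\log|x-z|\,\sigma(\mathrm dx)\sigma(\mathrm dz).
$$

The right side is nonpositive, because $\sigma$ has mass zero, $2\log|x|=\int_0^\infty(e^{-t}-e^{-tx^2})t^{-1}\mathrm dt$, and Gaussian kernels are positive definite. Hence $\mu_1=\mu_2$, which forces $\lambda_1=\lambda_2$ and $H_1=H_2$. ∎

## S.2 Proof of Proposition 1

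Put $R=L^{\epsilon/100}$ and $\mathcal I=\{i:y_i\le2L\}$. If $d=1$, also put $S^\pm=\{i:y_i\le(1\pm\epsilon)\ell H(z_i)\}$. Let $\Omega_n$ be the set of configurations with the following properties.

- **T1.** $|\mathcal I|\le CL$, and $\mathcal I$ contains the indices of all points in $B^+$. For distinct $i,j\in\mathcal I$, we have $|z_i|\le R$, $y_i\ge1/L$ and $|z_i-z_j|\ge L^{-3}$.
- **T2.** $\sum_iw_i\le L$ and $\sum_{i\notin\mathcal I}w_i\le n^{-3/2}$. The points in $B^+$ have total weight at least $1/L$.
- **T3.** No $z_i$ with $i\in\mathcal I$ is within $L^{-7}$ of the boundary of a cell. At most $L^{1/4}$ points lie in $\bigcup_D[t_D-\log^2L,\,t_D+\log^2L]\times D$.
- **T4** ($d\ge2$). Every ball of radius $L^{-1/3}$ contains at most $CL^{1/3}$ of the $z_i$ with $i\in\mathcal I$.
- **T5** ($d=1$). For every interval $A$, $\big|\#\{i\in S^\pm:z_i\in A\}-(1\pm\epsilon)\ell\mu(A)\big|\le L^{2/3}$.
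- **T6** ($d=1$). For $i\in S^+$, we have $y_i\le(1+\epsilon)\ell H(z_i)-1/L$, and $q_*(x)\ge(1-L^{-2})q_*(z_i)$ whenever $|x-z_i|\le L^{-4}$.

Since $w(y)e^y$ has a positive limit at infinity and $w(y)\le1/y$, on $\Omega_n$

$$
ce^{-y_i}\le w_i\le CLe^{-y_i}\qquad(i\in\mathcal I). \tag{S.1}
$$

**Lemma S.1.** *Uniformly over the intensities in Proposition 1, $\mathrm{pr}(N\notin\Omega_n)\le L^{-c}$.*

*Proof.* All these intensities are bounded by $C\,\mathrm dy\,(Q_0+Q_*)(\mathrm dz)$.

In T1, the bound on $|\mathcal I|$ follows from Chebyshev's inequality. By B1 and the logarithmic growth of $H$, the expected number of points or pairs violating the other requirements is $O(1/L)$.

The upper bounds in T2 follow from Markov's inequality. The lower bound holds once some point has $y\le(\log L)/2$, and this fails with probability $L^{-\alpha/2}$.

In T3, the neighbourhood of the cell boundaries has volume $O(L^{-2})$, and the union of strips contains $O(\log^2L)$ points on average. Markov's inequality applies to both counts.

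For T4, cover the ball of radius $R$ by polynomially many cubes of side $L^{-1/3}$. Their counts are Poisson with means $O(L^{1/3})$, so a Chernoff bound and a union bound suffice.

In T5, the expected counts differ from $(1\pm\epsilon)\ell\mu(A)$ by $O(L^{3/5})$. By Doob's inequality, the centred counts of half-lines all stay below $L^{2/3}/4$ in absolute value, except with probability $O(L^{-1/3})$.

The first requirement of T6 is violated by $O(1/L)$ points on average. For the second, let $\operatorname{osc}(z)=\sup_{|x-z|\le L^{-4}}|q_*(x)-q_*(z)|$. Bounded variation gives $\int\operatorname{osc}(z)\,\mathrm dz=O(L^{-4})$, so $Q_*(q_*<L^2\operatorname{osc})=O(L^{-2})$. Hence $O(1/L)$ points of $S^+\cap\mathcal I$ violate it on average. ∎

**Lemma S.2.** *Let $d=1$ and $N\in\Omega_n$, and let $S$ be $S^\pm$ with at most one index removed. Uniformly over $|x|\le R$ such that $|x-z_j|\ge L^{-6}$ for all $j\in S$,*

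$$
\sum_{j\in S}\log|x-z_j|=(1\pm\epsilon)\ell U(x)+o(\ell).
$$

*Proof.* The function $f(z)=\log\max(|x-z|,1/L)$ has supremum norm and variation $O(\log L)$ on $[-R,R]$. By T5 and integration by parts,

$$
\sum_{j\in S}f(z_j)=(1\pm\epsilon)\ell\int_{-R}^Rf\,\mathrm d\mu+O(L^{2/3}\log L).
$$

Extending the integral to $\mathbb R$ costs $O(1)$, since $\mu$ has all moments. Replacing $f$ by $\log|x-\cdot|$ in the integral costs $O(\ell L^{-1/2})$, since $\mu$ has a square integrable density. The same replacement in the sum affects $O(L^{2/3})$ terms by T5, each by $O(\log L)$. All these errors are $o(\ell)$. ∎

We use Gauss quadrature in the following form (Szegő, 1975, §3.4). Let $G$ be a finite positive measure on $[-R,R]$ with at least $s$ support points. There is a positive measure $\tilde G$ with exactly $s$ atoms, all in $[-R,R]$, that has the same moments of orders $0,\dots,2s-1$. If $\tilde p$ is the monic polynomial with these atoms as roots, then every monic $p$ of degree $s$ satisfies

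$$
\int p^2\mathrm d\tilde G=\int(p^2-\tilde p^2)\,\mathrm d\tilde G=\int(p^2-\tilde p^2)\,\mathrm dG\le\int p^2\mathrm dG. \tag{S.2}
$$

**Lemma S.3.** *Let $d=1$, $N\in\Omega_n$ and $s=|S^+|$. Let $G_{\rm in}=\sum_{i\in S^+}w_i\delta_{z_i}$, and let $G_{\rm out}$ be the corresponding sum over the points of $\mathcal I$ outside $B^+$. The $s$-point Gauss quadrature of $G_{\rm in}+G_{\rm out}$ can be written as $\tilde G=\sum_{i\in S^+}\tilde w_i\delta_{\tilde z_i}$, with*

$$
|\tilde w_i/w_i-1|+|\tilde z_i-z_i|\le e^{-\epsilon\ell/5}\qquad(i\in S^+).
$$

*Proof.* Let $l_i(x)=\prod_{k\in S^+\setminus\{i\}}(x-z_k)/(z_i-z_k)$. For an atom $z_j$ of $G_{\rm out}$, Lemma S.2 and (S.1) give

$$
\log\frac{w_jl_i(z_j)^2}{w_i}\le(1+\epsilon)\ell\{2U(z_j)-H(z_j)-2U(z_i)+H(z_i)\}-\epsilon\ell+o(\ell).
$$

We have $H(z_i)>0$ because $y_i>0$. By (7), the expression in braces is therefore nonpositive. Hence $\int l_i^2\mathrm dG_{\rm out}\le\beta w_i$, where $\beta=e^{-\epsilon\ell/2}$. Moment matching, and (S.2) applied to $p(x)=\prod_{k\in S^+}(x-z_k)$, yield

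$$
w_i\le\int l_i^2\,\mathrm d\tilde G\le(1+\beta)w_i,\qquad\int(x-z_i)^2l_i(x)^2\,\tilde G(\mathrm dx)\le4R^2\beta w_i .
$$

So $\tilde G$ has an atom $\tilde z_i$ within $2R\beta^{1/2}$ of $z_i$. By T1 these $s$ atoms are distinct, and hence they are all the atoms of $\tilde G$. Those other than $\tilde z_i$ are at distance at least $L^{-3}/2$ from $z_i$, so they contribute at most $16R^2L^6\beta w_i$ to $\int l_i^2\mathrm d\tilde G$. Finally, $l_i(\tilde z_i)=1+O(L^5\beta^{1/2})$ by T1. The bound on $\tilde w_i/w_i$ follows. ∎

*Proof of Proposition 1.* Let $P^+$ and $P^\flat$ be the normalized measures formed from the points in $B^+$ and in $\mathcal I$, respectively. An empty set of points gives $\delta_0$. The law of $P^+$ does not depend on $\nu'$. It therefore suffices to show that $m_{\nu,\nu'}$ is within $L^{-c}$ of the data density generated by $P^+$.

By Lemma S.1 we may work on $\Omega_n$. There $P_N-P^\flat$ has total variation norm at most $2Ln^{-3/2}$, so we may also replace $P_N$ by $P^\flat$.

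Let $\phi$ be the standard normal density and $f_P=\phi*P$. Suppose $P$ and $P'$ are supported in the ball of radius $R$, and $P'$ has mean $b$. Jensen's inequality gives $f_{P'}(x)\ge e^{-R^2/2}\phi(x-b)$. As in Wu and Yang (2020), it follows that

$$
\chi^2(f_P,f_{P'})\le e^{R^2/2}\iint e^{(z-b)\cdot(z'-b)}\,(P-P')(\mathrm dz)\,(P-P')(\mathrm dz'). \tag{S.3}
$$

If this is at most $n^{-1-\epsilon/2}$, the $n$-fold products are within $O(n^{-\epsilon/4})$ in total variation.

For $d\ge2$, points outside $B^+$ have $y>(1/2+\epsilon)L$. Thus $P^\flat-P^+$ has total variation norm at most $CL^3n^{-1/2-\epsilon}$. Since $R^2=o(L)$, (S.3) completes the proof in this case.

For $d=1$, form $P'$ as $P^+$, but with $\tilde G$ in place of $G_{\rm in}$. Then $P'$ and $P^\flat$ have the same moments of orders below $2s$, and $2s\sim(1+\epsilon)L/\log L$ by T5. Expanding the exponential in (S.3),

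$$
\chi^2(f_{P^\flat},f_{P'})\le4e^{R^2/2}\sum_{j\ge2s}\frac{(2R)^{2j}}{j!}\le n^{-(1+\epsilon)(1-\epsilon/50)+o(1)}\le n^{-1-\epsilon/2}.
$$

It remains to show that the laws of $P'$ and $P^+$ are within $L^{-c}$ in total variation.

Condition on $s$ and on all points not indexed by $S^+$. The vector $v=(w_i,z_i)_{i\in S^+}$, ordered by location, has conditional density

$$
\rho(v)\propto\prod_iw_i^{-1}e^{-w_i}q_*(z_i)\,1\{y_i\le(1+\epsilon)\ell H(z_i)\},\qquad y_i=\int_{w_i}^\infty u^{-1}e^{-u}\mathrm du .
$$

The moment map $\mathcal M(v)=(\sum_iw_iz_i^k)_{k=0}^{2s-1}$ is injective, by the Vandermonde determinant. Its Jacobian is a confluent Vandermonde determinant, with absolute value

$$
\prod_iw_i\prod_{i<j}(z_i-z_j)^4 .
$$

Thus $\mathcal M$ is a diffeomorphism onto an open set. Replacing $G_{\rm in}$ by $\tilde G$ is the injective map $\mathcal T(v)=\mathcal M^{-1}\{\mathcal M(v)+v_0\}$, where the moment vector $v_0$ of $G_{\rm out}$ is fixed by the conditioning.

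On $\Omega_n$, Lemma S.3 and T1 show that the Jacobian of $\mathcal T$ has absolute value $1+O(L^5e^{-\epsilon\ell/5})$. By T2, the factor $\prod_iw_i^{-1}e^{-w_i}$ changes by a relative amount of at most the same order. By T6 and the Hölder continuity of $H$, the indicators remain equal to one, and $\prod_iq_*(z_i)$ is multiplied by at least $1-C/L$. Therefore

$$
\rho(\mathcal Tv)\,|\det\mathcal T'(v)|\ge(1-C/L)\rho(v)\qquad\text{on }\Omega_n.
$$

The image of $\rho1_{\Omega_n}$ under $\mathcal T$ thus has density at most $\rho/(1-C/L)$. So the conditional total variation distance is at most $C/L$ plus the conditional probability of $\Omega_n^c$. Averaging and applying Lemma S.1 completes the proof. ∎

## S.3 Proof of Proposition 2

We use the sets $\Omega_n$ above. Let $\omega(x)=e^{-|x|^2/8}$. For a polynomial $\psi$, let $|\psi|_1$ be the sum of the absolute values of its coefficients; this norm is submultiplicative. Expanding $e^{x\cdot x'/4}$ in (8) gives

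$$
\|\sigma\|^2=\sum_{j\in\mathbb N_0^d}\frac{(\int x^j\omega\,\mathrm d\sigma)^2}{4^{|j|}j!}.
$$

Hence, if $\psi$ has degree at most $k$,

$$
\Big|\int\psi\,\omega\,\mathrm d\sigma\Big|\le|\psi|_1(4k)^{k/2}\|\sigma\|. \tag{S.4}
$$

**Lemma S.4.** *Let $N\in\Omega_n$ and $\tau_D=e^{-t_D-\epsilon\ell/2}$. For each retained cell $D$ there is a polynomial $\psi_D\ge0$ such that:*

*(a) $L^{-5}\le\psi_D\le L^5$ on $D$;*

*(b) $\sum_{j\in\mathcal I,\,z_j\notin D}w_j\psi_D(z_j)\le\tau_D$;*

*(c) $|\int\psi\,\omega\,\mathrm d\sigma|\le\tau_D$ whenever $\|\sigma\|\le3a_n$ and $\psi$ is either $\psi_D$ or $|\cdot-z|^2\psi_D$ with $z\in D$.*

*Proof.* For $j\in\mathcal I$ with $z_j\notin D$, put $p_j(x)=|x-z_j|^2/|x_D-z_j|^2$. At most one such $z_j$ is at distance less than $L^{-3}/2$ from $x_D$. By T3, its factor $p_j$ lies between $cL^{-4}$ and $CL^4$ on $D$. Every other factor is $1+O(L^{-2})$ on $D$. So any product of distinct $p_j$ lies between $cL^{-4}$ and $CL^4$ on $D$.

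*The case $d=1$.* Take $\psi_D=\prod_{j\in S^-,\,z_j\notin D}p_j$, which satisfies (a). Only indices $j\notin S^-$ contribute to (b). For them, Lemma S.2, (S.1) and (7) give

$$
\log\{w_j\psi_D(z_j)\}\le(1-\epsilon)\ell\{2U(z_j)-H(z_j)-2U(x_D)\}+o(\ell)\le-(1-\epsilon)\ell H(x_D)+o(\ell),
$$

where we used $H(x_D)>0$. The right side equals $-t_D-\epsilon\ell+o(\ell)$, which proves (b).

The polynomials in (c) have degree $k\sim(1-\epsilon)L/\log L$. By Lemma S.2, $|\psi|_1\le(1+R)^ke^{O(\ell)}\le n^{\epsilon/100+o(1)}$. Since $(4k)^{k/2}=n^{(1-\epsilon)/2+o(1)}$, the right side of (S.4) is at most $n^{-\epsilon/4}$. This is smaller than $\tau_D=e^{-O(\ell)}$.

*The case $d\ge2$.* Put $\varrho=L^{-1/3}$. By T4 and greedy colouring, the atoms indexed by $\mathcal I$ at distance at least $\varrho$ from $x_D$ split into $O(L^{1/3})$ classes $A$, each of them $\varrho$-separated. Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k=\lceil(R/\varrho)\log^2L\rceil$. For $|z|\le R$, define

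$$
b_z(x)=\frac{\mathsf T_k\{1+(\varrho^2-|x-z|^2)/(2R^2)\}}{\mathsf T_k\{1+\varrho^2/(2R^2)\}}.
$$

Recall that $|\mathsf T_k|\le1$ on $[-1,1]$. For $u>0$, we also have $\mathsf T_k(1+u)\ge\frac12\{1+(2u)^{1/2}\}^k$, and $|\mathsf T_k'|\le k^2\mathsf T_k(1+u)$ on $[-1,1+u]$. Hence $b_z(z)=1$ and, for $|x|\le R$,

$$
|\nabla b_z(x)|\le L,\qquad|b_z(x)|\le L^{-3}\quad\text{if }|x-z|\ge\varrho.
$$

Moreover, $|b_z|_1\le C^k$.

The matrix $\{b_z(z')\}$ indexed by $A\cup\{x_D\}$ has unit diagonal and absolute off-diagonal row and column sums $O(L^{-2})$. Inverting it gives a linear combination $b_A$ of the $b_z$ that equals one at $x_D$ and vanishes on $A$. The coefficients of this combination have absolute sum at most two, so $b_A=1+O(L^{-4})$ on $D$. Set

$$
\psi_D=\prod_Ab_A^2\prod_{j\in\mathcal I:\ z_j\notin D,\ |z_j-x_D|<\varrho}p_j .
$$

Then (a) holds, and the sum in (b) is zero. The degree of $\psi_D$ and $\log|\psi_D|_1$ are both at most $L^{3/4}$. The right side of (S.4) is thus at most $n^{-1/2+o(1)}$, whereas $\tau_D=n^{-1/2+3\epsilon/4}$. This proves (c). ∎

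*Proof of Proposition 2.* By T2, $\|P-P^\flat\|\le3a_n$. By T1, a cell $D$ contains at most one $z_i$ with $i\in\mathcal I$. Put $v_D=e^{-y_i}$ if there is one, and $v_D=0$ otherwise. By (c),

$$
\int_D\psi_D\,\omega\,\mathrm dP\le\int\psi_D\,\omega\,\mathrm dP^\flat+\tau_D .
$$

If $z_i\in D$, then T3, followed by (b), (c) and T2, also gives

$$
\int_D\psi_D\,\omega\,\mathrm dP\ge\int\psi_D\,\omega\,\mathrm dP-L^{14}\int|x-z_i|^2\psi_D\,\omega\,\mathrm dP\ge\int\psi_D\,\omega\,\mathrm dP^\flat-L^{16}\tau_D.
$$

The function $\omega$ is bounded below on the cells. Combining these inequalities with (a), (b), T2 and (S.1), we obtain

$$
L^{-C}v_D-L^C\tau_D\le P(D)\le L^C(v_D+\tau_D).
$$

If $v_D>e^{-t_D+\log^2L}$, then $N_D=1$ and $1-g_D(P)\le e^{-n_DP(D)}\le e^{-L}$. If $v_D<e^{-t_D-\log^2L}$, then $N_D=0$ and $g_D(P)\le n_DP(D)\le e^{-(\log^2L)/2}$. There are $O(L^{5d})$ cells, so these two kinds contribute $o(1)$ to the sum. By T3 at most $L^{1/4}$ cells remain, and each contributes at most one. ∎

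The proposition provides the following tests.

**Corollary S.1.** *Let $|u_D|\le M$, and let $J_n$ be intervals. There are events $F_n$, determined by $X_{1:n}$, such that $\mathrm{pr}_*(F_n)\ge\mathrm{pr}_*(\sum_Du_DN_D\in J_n)-o(1)$ and, for every $\alpha>0$,*

$$
\mathrm{pr}_\alpha(F_n)\le e^{-cL^2}+\mathrm{pr}_\alpha\Big\{\operatorname{dist}\Big(\sum_Du_Dg_D(P),J_n\Big)\le2ML^{1/4}\Big\}.
$$

*Proof.* Let $F_n$ be the event that $\|\Xi_n-P_{N'}\|<a_n$ for some $N'\in\Omega_n$ with $\sum_Du_DN'_D\in J_n$. It is measurable, since it says that $\Xi_n$ belongs to an open set. Both bounds follow from (9) and Proposition 2. ∎

## S.4 Proof of Lemma 2

Draw $\theta_1,\theta_2,\dots$ from $P$, and let $I_D$ indicate that one of the first $n_D$ draws lies in $D$. Since $g_D(P)=E(I_D\mid P)$, Jensen's inequality shows that it suffices to bound $E_\alpha\exp(\sum_Du_DI_D)$.

In the urn scheme of Blackwell and MacQueen (1973), $\theta_{i+1}$ is a fresh draw from $Q_0$ with probability $p_i=\alpha/(\alpha+i)$, independently of the past. Otherwise it repeats an earlier value. As $p_i$ increases with $\alpha$, the vectors $(I_D)$ can be coupled to increase with $\alpha$. This gives the claim about $\alpha'$.

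Put $\Lambda_D=Q_0(D)\sum_{0\le i<n_D}p_i$ and $\kappa=\max_D\Lambda_D$. Let $\Lambda'_D$ be the same sum restricted to those $i$ for which $\theta_1,\dots,\theta_i\notin D$. At such a step, the next draw falls in $D$ with conditional probability $p_iQ_0(D)$. Successive conditioning and $1+x\le e^x$ give

$$
E_\alpha\exp\Big[\sum_D\{(u_D+\kappa)I_D-\Lambda'_D(e^{u_D+\kappa}-1)\}\Big]\le1 .
$$

Since $0\le\Lambda_D-\Lambda_D'\le\kappa I_D$, we have $\Lambda'_D(e^{u_D+\kappa}-1)\le\Lambda_D(e^{u_D+\kappa}-1)+\kappa I_D$. Therefore

$$
E_\alpha\exp\Big(\sum_Du_DI_D\Big)\le\exp\Big\{\sum_D\Lambda_D(e^{u_D+\kappa}-1)\Big\}.
$$

For $\alpha\le M$, we have $\Lambda_D=Q_0(D)\{\alpha t_D+O(1)\}$ and $\kappa=O(L^{-4})$, which gives the first claim.

For $\alpha=L^2$, we have $\kappa=O(L^{-2})$ and $\Lambda_D\ge Q_0(D)L^2(t_D-2\log L)$. By B2, $\int H^-\mathrm dQ_0>0$, so $\sum_D\Lambda_D\ge cL^2\ell$. Taking $u_D=-1$ and using monotonicity in $\alpha$ gives the last claim. ∎

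## S.5 Proof of Theorem 1

Put

$$
\alpha_h=\alpha_*(1+h/r^{1/2}),\qquad Z_n(h)=m_{\alpha_h}(X_{1:n})/m_*(X_{1:n}),\qquad Y_n(h)=\exp(h\Delta_n-h^2/2),
$$

where $\Delta_n=\{N(B)-r\}/r^{1/2}$ is asymptotically standard normal. The counts $N^-=\sum_DN_D$, $N(B)$ and $N^+=N(B^+)$ refer to nested regions. Their means $r^-\le r\le r^+$ satisfy $r^\pm/r\to1$ as $n\to\infty$ and then $\epsilon\to0$.

*Step 1: pointwise expansion.* Fix $h$. Changing the intensity on $B^+$ from $\alpha_*Q_*$ to $\alpha_hQ_*$ has likelihood ratio

$$
W=(1+h/r^{1/2})^{N^+}\exp(-hr^+/r^{1/2}).
$$

By Proposition 1, $E_*|Z_n(h)-E_*(W\mid X_{1:n})|\to0$. Moreover,

$$
\log W=h(N^+-r^+)/r^{1/2}-h^2r^+/(2r)+o_p(1),
$$

and both $W$ and $Y_n(h)$ have bounded second moments. Hence $E_*|W-Y_n(h)|\to0$ as $n\to\infty$ and then $\epsilon\to0$.

Fix a countable $\|\cdot\|$-dense set of probability measures. Let $P_n$ be its first element at distance less than $a_n$ from $\Xi_n$, or $\delta_0$ if there is none. By (9) and Proposition 2, $\sum_Dg_D(P_n)=N^-+o_p(r^{1/2})$. In the same iterated limit, $\Delta_n$ is therefore approximated in probability by a function of $X_{1:n}$. By truncation and uniform integrability, $Y_n(h)$ is approximated in mean by such a function. Hence $E_*|Y_n(h)-E_*\{Y_n(h)\mid X_{1:n}\}|\to0$. Since $Z_n$ and $Y_n$ do not depend on $\epsilon$, we conclude that

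$$
E_*|Z_n(h)-Y_n(h)|\to0. \tag{S.5}
$$

From now on $\epsilon$ is fixed.

*Step 2: tests.* Fix $b>1$, and apply Corollary S.1 with $u_D=1$ and $J_n=[r^--br^{1/2},r^-+br^{1/2}]$. Then $\mathrm{pr}_*(F_n)\ge1-b^{-2}-o(1)$.

For $0<\alpha_h\le2\alpha_*$, put $u=-h/(4r^{1/2})$. Then $|u|\le1/4$ and $(1-4u)(e^u-1)\le u-2u^2$. Lemma 2 and Markov's inequality give

$$
\mathrm{pr}_{\alpha_h}(F_n)\le e^{-cL^2}+C\exp\{-2u^2r^-+(b+1)|u|r^{1/2}\}.
$$

For $\alpha_h>2\alpha_*$, use $u=-1/4$ and the second claim of Lemma 2. For $\alpha_h\ge L^2$, use its third claim. Altogether, with $C$ depending on $b$,

$$
E_*\{1_{F_n}Z_n(h)\}=\mathrm{pr}_{\alpha_h}(F_n)\le\begin{cases}Ce^{-c\min(h^2,r)}&(\alpha_h>0),\\ Ce^{-cL^2}&(\alpha_h\ge L^2).\end{cases} \tag{S.6}
$$

*Step 3: moderate values of $h$.* Let $|h|,|h'|\le\log L+2$ and $|h-h'|\le1$. Write $\|\cdot\|_2$ for the norm in $L^2(\mathrm{pr}_*)$. Then $\|Z_n(h)^{1/2}-Z_n(h')^{1/2}\|_2$ is the Hellinger distance between $m_{\alpha_h}$ and $m_{\alpha_{h'}}$. We bound it in two ways.

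First, Proposition 1 lets us give both models the same intensity outside $B^+$, at a cost $CL^{-c}$. The remaining distance is at most that between the two Poisson laws of $N^+$, which is $O(|h-h'|)$.

Second, by (2) the distance is at most that between the two laws of $K_n$. Their Fisher information is $\operatorname{var}_\alpha(K_n)/\alpha^2=O(L)$, which gives the bound $C(\log L)^{1/2}|h-h'|$.

Using the first bound when $|h-h'|\ge L^{-c}$, and the second otherwise, we get

$$
\|Z_n(h)^{1/2}-Z_n(h')^{1/2}\|_2\le C|h-h'|^{3/4}. \tag{S.7}
$$

The exponent exceeds $1/2$, so Kolmogorov's criterion gives tightness on compact intervals. With (S.5), this shows that $Z_n-Y_n\to0$ in probability, uniformly on compact intervals.

On an interval $[j,j+1]$ in the present range, (S.6) and (S.7) together bound the increments of $1_{F_n}Z_n^{1/2}$ in $\|\cdot\|_2$ by $Ce^{-cj^2}|h-h'|^{2/3}$. Dyadic chaining gives $E_*\{1_{F_n}\sup_{[j,j+1]}Z_n\}\le Ce^{-cj^2}$. Summing over $j$, the supremum of $1_{F_n}Z_n$ over $T\le|h|\le\log L+1$ tends to zero in mean as $T\to\infty$, uniformly in $n$.

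*Step 4: distant values of $h$.* By (2), $m_\alpha\prod_{i=1}^{n-1}(\alpha+i)$ is nondecreasing in $\alpha$. Thus $m_\alpha\le e^2m_{\alpha'}$ for $\alpha\le\alpha'\le\alpha+1/L$, and so

$$
m_\alpha\le e^2L\int_\alpha^{\alpha+1/L}m_{\alpha'}\,\mathrm d\alpha'.
$$

For $\alpha\ge n^2$, we have $e^{-1}\alpha^{s-n}\le\alpha^s/\alpha^{(n)}\le\alpha^{s-n}$, and hence $m_\alpha\le e\,m_{n^2}$. Together with (S.6), these bounds yield

$$
E_*\Big\{1_{F_n}\sup_{|h|\ge\log L+1}Z_n(h)\Big\}\le CL\big(L^2e^{-c\log^2L}+n^2e^{-cL^2}\big)\to0 .
$$

Since $b$ is arbitrary and $\Delta_n$ is tight, (i) follows.

*Step 5: conclusion.* We have $Y_n(h)=e^{\Delta_n^2/2}e^{-(h-\Delta_n)^2/2}$, and $Z_n$ is continuous. Hence (i) implies (ii).

For (iii), extend $Z_n(h)\pi(\alpha_h)$ by zero where $\alpha_h\le0$. It suffices to show that, in probability,

$$
\int|Z_n(h)\pi(\alpha_h)-Y_n(h)\pi(\alpha_*)|\,\mathrm dh\to0.
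$$

On $|h|\le T$ this follows from (i) and A1. By (S.6), and because $\pi$ is proper and bounded near $\alpha_*$,

$$
E_*\Big\{1_{F_n}\int_{|h|>T}Z_n(h)\pi(\alpha_h)\,\mathrm dh\Big\}\le C\int_{|h|>T}e^{-ch^2}\mathrm dh+Cr^{1/2}e^{-cr}.
$$

The tail integral of $Y_n$ is also small in probability for large $T$. Letting $n$, then $T$, then $b$ tend to infinity completes the proof. ∎

## S.6 Proof of Theorem 2

The next lemma transfers statements from $\alpha$ to $K_n$.

**Lemma S.5.** *Let $a>0$.*

*(a) If the posterior of $\alpha$ concentrates at $a$ in probability, so does that of $K_n/L$.*

*(b) If $s_n/L\to a$, then under the distribution (3) with $s=s_n$, the variable $(\alpha L-s_n)/(aL)^{1/2}$ converges in distribution to $\mathrm N(0,1)$.*

*Proof.* Let $f_s(\alpha)=\log(\alpha^s/\alpha^{(n)})$. The function

$$
\alpha f_s'(\alpha)=s-\sum_{i=0}^{n-1}\frac{\alpha}{\alpha+i}
$$

is decreasing, and equals $s-\alpha L+O(1)$ on compact subsets of $(0,\infty)$.

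Let $0<\zeta<a$ and $s\ge(a+\zeta)L$. Then $f_s'\ge cL$ on $[a-\zeta/4,a+3\zeta/4]$. Comparison with the interval $[a+\zeta/2,a+3\zeta/4]$ shows that (3) gives mass at most $Ce^{-cL}$ to $\{|\alpha-a|\le\zeta/4\}$. The case $s\le(a-\zeta)L$ is symmetric. Hence

$$
\mathrm{pr}(|K_n/L-a|\ge\zeta\mid X_{1:n})\le\pi(|\alpha-a|>\zeta/4\mid X_{1:n})+Ce^{-cL},
$$

which proves (a).

If $s_n/L\to a$, the same derivative formula shows that (3) gives exponentially small mass to the complement of any neighbourhood of $a$. Near $a$, Stirling's formula shows that its density is proportional to $\alpha^{s_n}e^{-\alpha L}\Gamma(\alpha)\pi(\alpha)\{1+o(1)\}$. Since $\Gamma(\alpha)\pi(\alpha)$ is continuous and positive, (3) merges in total variation with the gamma distribution with shape $s_n+1$ and rate $L$. This proves (b). ∎

*Proof of Theorem 2.* Write

$$
(\alpha-\hat\alpha_n)L=(K_n-\hat\alpha_nL)+(\alpha L-K_n).
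$$

By Theorem 1 and Lemma S.5, under the posterior the last term is asymptotically $\mathrm N(0,\alpha_*L)$ conditionally on $K_n$. The left side is asymptotically $\mathrm N(0,\alpha_*^2L^2/r)$. Hence, for each $t$,

$$
\exp\Big(-\frac{t^2\alpha_*^2L^2}{2r\sigma_n^2}\Big)=E\big\{e^{\mathrm it(K_n-\hat\alpha_nL)/\sigma_n}\mid X_{1:n}\big\}\exp\Big(-\frac{t^2\alpha_*L}{2\sigma_n^2}\Big)+o_p(1).
$$

Both exponents converge, and $\alpha_*^2L^2/r-\alpha_*L\sim\sigma_n^2$. The conditional characteristic function therefore tends to $e^{-t^2/2}$ in probability, which gives (5).

By (2),

$$
E_\alpha(e^{uK_n}\mid X_{1:n})=\frac{m_{\alpha e^u}(X_{1:n})}{m_\alpha(X_{1:n})}\,\frac{(\alpha e^u)^{(n)}}{\alpha^{(n)}}.
$$

Take $\alpha=\hat\alpha_n$ and $u=t/(\alpha_*L)^{1/2}$. By Theorem 1, the first factor is $\exp\{-t^2r/(2\alpha_*L)+o_p(1)\}$. The second is $\exp\{u\hat\alpha_nL+t^2/2+o_p(1)\}$. Since $\alpha_*L-r\sim\tilde\sigma_n^2$, convergence of moment generating functions gives (6).

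It remains to consider $K_n^*$. If $d=1$, then $K_n^*-\alpha_*L=O_p(L^{1/2})=o_p(\sigma_n)$, and the claim follows from Theorem 1(ii).

Let $d\ge2$. With probability tending to one, the sample includes every atom with $y\le L-\log^2L$ and none with $y\ge L+\log^2L$. Hence $K_n^*=N\{y\le L\}+O_p(\log^2L)$. Theorem 1(ii) gives $\hat\alpha_nL=2N\{y\le L/2\}+o_p(L^{1/2})$. Therefore

$$
K_n^*-\hat\alpha_nL=N\{L/2<y\le L\}-N\{y\le L/2\}+o_p(L^{1/2}).
$$

The two counts are independent Poisson variables with mean $\alpha_*L/2$, and the claim follows. ∎

## S.7 Proof of Theorem 3

Define

$$
I(\alpha)=\int H\Big\{\alpha_*q_*\log\frac{\alpha_*q_*}{\alpha q_0}-\alpha_*q_*+\alpha q_0\Big\}\,\mathrm dz,
$$

which is finite by B2. Up to an additive constant it equals $\alpha\int H\,\mathrm dQ_0-\alpha_*\log\alpha\int H\,\mathrm dQ_*$, so its unique minimizer is $\alpha_\dagger$. Put $I_\dagger=I(\alpha_\dagger)$. We bound the numerator and denominator of

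$$
\pi(|\alpha-\alpha_\dagger|\ge\zeta\mid X_{1:n})=\frac{\int_{|\alpha-\alpha_\dagger|\ge\zeta}(m_\alpha/m_*)\,\pi(\mathrm d\alpha)}{\int(m_\alpha/m_*)\,\pi(\mathrm d\alpha)}. \tag{S.8}
$$

*The numerator.* For a bounded continuous function $u$, let

$$
I_u(\alpha)=\alpha_*\int Hu\,\mathrm dQ_*-\alpha\int H(e^u-1)\,\mathrm dQ_0 .
$$

Truncating and approximating $\log\{\alpha_*q_*/(\alpha q_0)\}$ shows that $\sup_uI_u(\alpha)=I(\alpha)$. At $\alpha=0$ the supremum is infinite.

Choose $M>\alpha_\dagger+\zeta$ such that $I_{-1}(M)\ge I_\dagger+1$. By compactness, there are $\eta\in(0,1/4)$ and a finite family $\mathcal U$ of bounded continuous functions, containing the constant $-1$, such that

$$
\max_{u\in\mathcal U}I_u(\alpha)\ge I_\dagger+4\eta\qquad(0\le\alpha\le M,\ |\alpha-\alpha_\dagger|\ge\zeta).
$$

Take $\epsilon$ so small that replacing $H$ by $H^-$ changes each $I_u$, $u\in\mathcal U$, by less than $\eta/2$ on $[0,M]$. For each $u\in\mathcal U$, apply Corollary S.1 with

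$$
u_D=u(x_D),\qquad J_n=\Big[\ell\Big(\alpha_*\int H^-u\,\mathrm dQ_*-\eta/4\Big),\ \infty\Big).
$$

Let $F_n$ be the intersection of the resulting events. By Chebyshev's inequality, $\mathrm{pr}_*(F_n)\to1$. Also,

$$
\sum_Dt_DQ_0(D)(e^{u_D}-1)=\ell\int H^-(e^u-1)\,\mathrm dQ_0+o(\ell).
$$

Lemma 2 and Markov's inequality therefore give $\mathrm{pr}_\alpha(F_n)\le e^{-\ell(I_\dagger+3\eta)}$ whenever $|\alpha-\alpha_\dagger|\ge\zeta$. For $\alpha>M$ we have used $u=-1$ and the second claim of that lemma. By Fubini's theorem, the numerator of (S.8) is $O_p\{e^{-\ell(I_\dagger+3\eta)}\}$.

*The denominator.* Let $I^+$ be defined as $I$, with $H^+$ in place of $H$. For small $\epsilon$ there is a bounded open interval $V$ containing $\alpha_\dagger$ on which $I^+<I_\dagger+\eta$. Fix $\alpha\in V$. Let $\mathrm{pr}'$ be the law of $(N,X_{1:n})$ when the intensity is $\alpha_*Q_*$ on $B^+$ and $\alpha Q_0$ elsewhere, and let $m'$ be its data density.

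The logarithm of the density of $\mathrm{pr}'$ with respect to $\mathrm{pr}_\alpha$ is

$$
\sum_{(y_i,z_i)\in B^+}\log\frac{\alpha_*q_*(z_i)}{\alpha q_0(z_i)}+\ell\int H^+(\alpha q_0-\alpha_*q_*)\,\mathrm dz .
$$

Under $\mathrm{pr}'$ this equals $\ell I^+(\alpha)+o_p(\ell)$, by the law of large numbers. For the event $A=\{m_\alpha<e^{-\ell(I_\dagger+2\eta)}m'\}$, it follows that

$$
\mathrm{pr}'(A)\le o(1)+e^{\ell(I_\dagger+\eta)}\mathrm{pr}_\alpha(A)\le o(1)+e^{-\eta\ell}\to0 .
$$

Proposition 1 gives $\int|m'-m_*|\to0$. Hence, for each $\alpha\in V$,

$$
\mathrm{pr}_*\big\{m_\alpha/m_*\ge\tfrac12e^{-\ell(I_\dagger+2\eta)}\big\}\to1.
$$

By Fubini's theorem and dominated convergence, the prior mass of those $\alpha\in V$ for which this inequality fails tends to zero in probability. The denominator of (S.8) is thus at least $\frac14\pi(V)e^{-\ell(I_\dagger+2\eta)}$ with probability tending to one.

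Consequently (S.8) is $O_p(e^{-\eta\ell})$. The statement about $K_n$ follows from Lemma S.5(a). ∎
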